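# A short proof of the risk-averse dynamic programming theorem for discounted Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Ruszczyński's dynamic programming theorem for discounted problems with Markov risk measures. The assumptions are the original ones: Polish state and control spaces, bounded nonnegative costs, compact control sets, semicontinuity in the control, and transition laws having densities with respect to a fixed measure. We solve the dynamic programming equation by taking a subsolution with the largest integral. We then attach to each deterministic, possibly history-dependent, policy one nondecreasing sequence of numbers, from which all assertions follow. We use no contraction estimate for the dynamic programming operator, no fixed point theorem, and no policy evaluation equation. The only result quoted is a classical measurable selection theorem.

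**Keywords** Markov risk measures · Dynamic programming · Subsolutions · Stationary policies

**Mathematics Subject Classification** Primary 90C40 · 49L20; Secondary 93E20

## 1 Introduction

The theory of discounted Markov decision processes is usually built on contraction mappings. This approach goes back to Blackwell [5] and Denardo [9], and is developed in the monograph [4].

Ruszczyński [16] carried it over to problems in which conditional expectations are replaced by conditional versions of the coherent risk measures of [1]. His main result [16, Theorem 4] concerns stationary models with bounded costs, under compactness and semicontinuity assumptions. It states that the optimal value is the only bounded solution of a risk-averse dynamic programming equation, and that minimizers in this equation define optimal stationary policies. Related models, including some with unbounded costs, are treated in [2,7,18]; see also the survey [3]. Order-theoretic alternatives to contraction are studied in [14,15,17].

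Our aim is to prove the whole of that theorem with less machinery. Two observations make this possible. First, the model of [16] comes with a reference measure on the state space, and the dynamic programming operator ignores its null sets. Monotonicity then suffices to produce a solution. Second, if a solution is used as the terminal cost, the risk of any policy is nondecreasing in the horizon, and for a minimizing policy it is constant. This yields at once the existence of the infinite horizon risk, the uniqueness of the solution, and the description of optimal stationary policies. Both devices have classical origins; our contribution is to show that together they replace the rest of the usual argument.

Sections 2 and 3 describe the model and the risk criterion. In Sect. 4 we state and prove the theorem. In Sect. 5 we compare the proof with earlier ones and identify the ideas we have borrowed.

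## 2 The controlled Markov model

The state space $\mathscr X$ and the control space $\mathscr U$ are Polish, and $U:\mathscr X\rightrightarrows\mathscr U$ is a measurable multifunction with nonempty values. We fix a probability measure $P_0$ on $\mathscr X$ and conjugate exponents $p,q\in[1,\infty]$. Let $\mathscr V=\mathscr L_p(P_0)$, and let $\mathscr M$ be the set of probability densities in $\mathscr L_q(P_0)$. We give $\mathscr M$ the weak topology defined by the forms
$$\langle w,\mu\rangle=\int w\mu\,dP_0,\qquad w\in\mathscr V.$$
The transition kernel $Q:\operatorname{graph}(U)\to\mathscr M$ and the cost $c:\operatorname{graph}(U)\to\mathbb R$ are measurable. The discount factor is $\alpha\in(0,1)$.

A *policy* $\Pi=\{\pi_t\}_{t\ge1}$ consists of Borel functions which specify the controls $u_t=\pi_t(x_1,\dots,x_t)\in U(x_t)$. It is *stationary* if $u_t=\pi(x_t)$ for a single Borel selection $\pi$ of $U$. A policy and an initial state $x_1=x$ determine the law $P$ of the state process on $\mathscr X^\infty$. We write $\mathscr Z_t$ for the space of random variables in $\mathscr L_p(P)$ that are measurable with respect to $(x_1,\dots,x_t)$; thus $\mathscr Z_1=\mathbb R$.

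Relations between random variables hold almost surely. Relations between functions on $\mathscr X$ hold at every point, unless stated otherwise.

We need the following selection theorem [13, Theorem 2]; see also [6, Corollary 1].

**Theorem 1** *Let the sets $U(x)$ be compact, and let $f:\operatorname{graph}(U)\to\mathbb R$ be a bounded Borel function with $f(x,\cdot)$ lower semicontinuous for each $x$. Then $U$ has a Borel selection $\pi$ such that $f(x,\pi(x))=\min_{u\in U(x)}f(x,u)$ for all $x\in\mathscr X$.*

## 3 Markov risk measures and discounted risk

As in [16, Sect. 7], the risk of one transition is described by a measurable functional $\sigma:\mathscr V\times\mathscr X\times\mathscr M\to\mathbb R$ of the form
$$\sigma(w,x,Q(x,u))=\sup_{\mu\in\mathscr A(x,Q(x,u))}\langle w,\mu\rangle,\tag{1}$$
where $\mathscr A:\mathscr X\times\mathscr M\rightrightarrows\mathscr M$. Expression (1) is nondecreasing and positively homogeneous in $w$, and it equals $a$ when $w$ is the constant $a$. It does not change if $w$ is modified on a $P_0$-null set.

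Lower semicontinuity of $\mathscr A(x,\cdot)$ means that whenever $m_k\to m$ in its domain, each $\mu\in\mathscr A(x,m)$ is the limit of some $\mu_k\in\mathscr A(x,m_k)$.

The criterion is built from one-step risk measures $\rho_t:\mathscr Z_{t+1}\to\mathscr Z_t$. Since $P$ depends on the policy and the initial state, we allow $\rho_t$ to depend on them too (cf. [11]). We call the sequence $\{\rho_t\}$ *stationary Markov* if for every policy, every initial state and every $t$ it satisfies:

**R1.** $\rho_t(Y)\le\rho_t(Y')$ whenever $Y\le Y'$;

**R2.** $\rho_t(Y+a)=\rho_t(Y)+a$ for all $a\in\mathbb R$;

**R3.** $\rho_t(w(x_{t+1}))=\sigma(w,x_t,Q(x_t,u_t))$ for all bounded Borel $w:\mathscr X\to\mathbb R$.

The measures in [16] have these properties by axioms (A2), (A3) and Definition 6 of that paper.

Suppose $c$ is bounded. For a given policy and initial state, define $N_t:\mathscr Z_t\to\mathbb R$ by
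$$N_1(Y)=Y,\qquad N_{t+1}(Y)=N_t\big(\alpha^{t-1}c(x_t,u_t)+\rho_t(Y)\big).\tag{2}$$
The number $N_t(Y)$ is the nested risk of the first $t-1$ discounted costs followed by the payment $Y$. The *discounted risk* of the policy is
$$\begin{aligned}J(\Pi,x)&=\lim_{t\to\infty}N_t\big(\alpha^{t-1}c(x_t,u_t)\big)\\&=c(x_1,u_1)+\rho_1\Big(\alpha c(x_2,u_2)+\rho_2\big(\alpha^2c(x_3,u_3)+\cdots\big)\Big).\end{aligned}\tag{3}$$
The existence of this limit will be part of our conclusion.

By induction, each $N_t$ inherits R1 and R2. In particular, for every constant $a\ge0$,
$$|Y-Y'|\le a\quad\Longrightarrow\quad|N_t(Y)-N_t(Y')|\le a.\tag{4}$$

## 4 Discounted infinite horizon problem

We consider the problem
$$\hat v(x)=\inf_\Pi J(\Pi,x),\qquad x\in\mathscr X,\tag{5}$$
in which $\Pi$ ranges over all policies. The following statement contains [16, Theorem 4].

**Theorem 2** *In the model of Sects. 2 and 3, suppose that for each $x\in\mathscr X$:*

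(i) *$Q(x,\cdot)$ is continuous;*

(ii) *$\{\rho_t\}$ is stationary Markov and $\mathscr A(x,\cdot)$ is lower semicontinuous;*

(iii) *$0\le c(x,\cdot)\le C$, with a constant $C$ independent of $x$;*

(iv) *$c(x,\cdot)$ is lower semicontinuous;*

(v) *$U(x)$ is compact.*

*Then the limit (3) exists and is finite for every policy and initial state, and $\hat v$ is the unique bounded Borel solution of the equation*
$$v(x)=\min_{u\in U(x)}\big\{c(x,u)+\alpha\sigma(v,x,Q(x,u))\big\},\qquad x\in\mathscr X.\tag{6}$$
*A stationary policy $\{\pi,\pi,\dots\}$ is optimal in (5) for all initial states if and only if*
$$\pi(x)\in\operatorname*{argmin}_{u\in U(x)}\big\{c(x,u)+\alpha\sigma(\hat v,x,Q(x,u))\big\},\qquad x\in\mathscr X,\tag{7}$$
*and such a policy exists.*

We precede the proof with two lemmas, both under the assumptions of the theorem. For a bounded Borel function $w$ on $\mathscr X$, set
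$$F_w(x,u)=c(x,u)+\alpha\sigma(w,x,Q(x,u)),\qquad \mathfrak Dw(x)=\inf_{u\in U(x)}F_w(x,u).$$
By (1), the operator $\mathfrak D$ is nondecreasing.

**Lemma 1** *For every bounded Borel $w$, there is a Borel selection $\pi$ of $U$ with $\mathfrak Dw(x)=F_w(x,\pi(x))$ for all $x$. In particular, $\mathfrak Dw$ is bounded and Borel.*

*Proof* The function $F_w$ is bounded, and it is Borel because $c$, $\sigma$ and $Q$ are measurable. Let $u_k\to u$ in $U(x)$, and let $\mu\in\mathscr A(x,Q(x,u))$. By (i) and (ii), there are $\mu_k\in\mathscr A(x,Q(x,u_k))$ converging to $\mu$. Hence
$$\liminf_k\sigma(w,x,Q(x,u_k))\ge\lim_k\langle w,\mu_k\rangle=\langle w,\mu\rangle.$$
Taking the supremum over $\mu$ and using (iv), we see that $F_w(x,\cdot)$ is lower semicontinuous. In view of (v), Theorem 1 applies. □

**Lemma 2** *Equation (6) has a bounded Borel solution.*

*Proof* Put $K=C/(1-\alpha)$, and let $\mathscr W$ be the set of Borel functions $w:\mathscr X\to[0,K]$ with $w\le\mathfrak Dw$. It contains $0$. If $w\in\mathscr W$, then $\mathfrak Dw\in\mathscr W$, because $\mathfrak Dw\le C+\alpha K=K$ and $\mathfrak Dw\le\mathfrak D(\mathfrak Dw)$.

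Choose $w_n\in\mathscr W$ whose $P_0$-integrals tend to the supremum of the integrals over $\mathscr W$, and let $w=\sup_nw_n$. Since $w_n\le\mathfrak Dw_n\le\mathfrak Dw$ for all $n$, the function $w$ belongs to $\mathscr W$, and it has the largest integral there. As $w\le\mathfrak Dw\in\mathscr W$, we must have $w=\mathfrak Dw$ $P_0$-almost everywhere. But $\mathfrak D$ ignores null sets, so $\mathfrak Dw=\mathfrak D(\mathfrak Dw)$ at every point. By Lemma 1 the infimum is attained, and $v=\mathfrak Dw$ solves (6). □

*Proof of Theorem 2* Let $v$ be any bounded Borel solution of (6). Fix a policy $\Pi$ and an initial state $x$, and consider the numbers
$$a_t=N_t\big(\alpha^{t-1}v(x_t)\big),\qquad t=1,2,\dots.$$
By R3 and (1), $\rho_t(\alpha^tv(x_{t+1}))=\alpha^t\sigma(v,x_t,Q(x_t,u_t))$. Therefore (2) and (6) give
$$a_{t+1}=N_t\big(\alpha^{t-1}F_v(x_t,u_t)\big)\ge N_t\big(\alpha^{t-1}v(x_t)\big)=a_t,\tag{8}$$
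with equality if $u_t$ minimizes $F_v(x_t,\cdot)$.

The functions $F_v$, $v$ and $c$ are bounded. By (4), both $a_{t+1}$ and the $t$th term of the sequence in (3) are within $O(\alpha^t)$ of $a_t$. The two sequences thus have a common finite limit, and
$$v(x)=a_1\le a_2\le a_3\le\cdots\longrightarrow J(\Pi,x).\tag{9}$$

Hence $v(x)\le J(\Pi,x)$ for every policy. For a stationary policy whose rule minimizes $F_v$, all inequalities in (9) are equalities, and such a policy exists by Lemma 1. It follows that $v=\hat v$ and that every such policy is optimal. A solution $v$ exists by Lemma 2 and was arbitrary, so $\hat v$ is the unique bounded Borel solution of (6).

Finally, if $\{\pi,\pi,\dots\}$ is optimal at $x$, then (9) forces $a_2=a_1$. This reads $F_{\hat v}(x,\pi(x))=\hat v(x)$, which is (7). □

The theorem also covers solutions understood as elements of $\mathscr L_\infty(P_0)$. If a bounded Borel $w$ satisfies (6) almost everywhere, then $\mathfrak Dw$ satisfies it everywhere, as in Lemma 2. Thus $\mathfrak Dw=\hat v$, and $w=\hat v$ almost everywhere.

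## 5 Relation to earlier proofs

The table shows how the parts of the original proof are replaced.

| Step | In [16] | Here |
|---|---|---|
| Measurable minimizers | Proposition 1, Corollary 1, selection theorem | Lemma 1 (same idea) |
| Existence of a solution | Lemma 2, Banach's theorem | Lemma 2 |
| Existence of the limit (3) | Theorem 3 | (9) |
| A solution is at most $\hat v$ | Lemma 3(ii) | (9) |
| A solution is at least $\hat v$ | Lemmas 1 and 3(i) | (9) |
| Optimal stationary policies | Iteration of policy operators, Lemma 4 | (9) |

A selection theorem is needed in any proof. Indeed, if $Q$ is constant, (7) already asks for a Borel minimizer of $c(x,\cdot)$.

The contraction proofs, in the abstract form of [4,9] and in the risk-averse forms of [2,18], introduce a complete space of functions, establish a contraction estimate, and identify the fixed point with the optimal value. We need neither the complete space nor the estimate. In Lemma 2, discounting only supplies the bound $K$, and no continuity of $\mathfrak D$ is involved.

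The order-theoretic results [17, Theorem 5.2] and [15, Theorems 3.2 and 3.3] also avoid contraction. They assume that every policy operator has a unique fixed point, and they define the value of a stationary policy to be that point. To deduce Theorem 2 from them, one must verify this assumption, identify the fixed point with the limit (3), and treat history-dependent policies separately. Relation (9) removes all three tasks.

The individual devices are not ours. Lemma 2 combines the argument behind Tarski's theorem [19] with the standard construction of an essential supremum [12, Appendix A.5]. The reference measure lets a countable supremum stand in for an arbitrary one, which might fail to be Borel. Tarski's theorem was applied to deterministic dynamic programming in [14], and maximizing a weighted sum of the values of a subsolution is the idea of the linear programming method [10]. Inequality (8) is the computation in [16, Lemma 3(ii)]. Using it together with its equality case is a nonlinear form of the martingale optimality principle [8].

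The simplification we claim is the removal of the steps listed above, and it has limits. A reader who takes Banach's theorem for granted can replace Lemma 2 by a contraction argument of similar length; the remaining saving is then the one due to (9). Moreover, our proof uses bounded costs and the reference measure, both assumed in [16]. It does not recover the results of [2,7,18] for unbounded costs.
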